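# Spectral-Gap Estimation at the Hitting and Cover Times over a Single Markovian Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an unknown Markov chain on $d$ states must be observed before its spectral gap $\gamma$ can be estimated to a given relative error. Existing guarantees require $\tilde{\mathcal O}(1/(\gamma\pi_*))$ transitions, where $\pi_*$ is the smallest stationary probability. We show that the governing quantity is the maximal hitting time $t_{\rm hit}$, which is at most $2/(\gamma\pi_*)$ and can be smaller by a factor of order $d$. A tuning-free estimator attains any fixed relative error with probability $1-\delta$ from $\mathcal O(t_{\rm hit}\log(d/\delta))$ transitions of any irreducible chain. For reversible chains, $\mathcal O(t_{\rm cov}+t_{\rm hit}\log(1/\delta))$ transitions suffice, where $t_{\rm cov}$ is the cover time. The estimator can also decide by itself when to stop. Conversely, every procedure that is correct on all chains needs $\Omega(t_{\rm hit})$ transitions on each chain, and $\Omega(t_{\rm hit}\log(1/\delta))$ on each reversible chain with $t_{\rm hit}\ge4$. The analysis splits the trajectory into frames and uses a correlation form that is a contraction on every realization.

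**Keywords:** Spectral gap, mixing-time estimation, hitting time, cover time, Markovian sampling

## 1 Introduction

The spectral gap $\gamma$ of a Markov chain controls the convergence of time averages [3]. For lazy reversible chains, it also determines the mixing time up to a factor $\log(4/\pi_*)$ [14]. Finite-time guarantees for Markov chain Monte Carlo and reinforcement learning depend on such constants, which are rarely known.

Hsu, Kontorovich and Szepesvári [9] gave finite-sample guarantees for estimating them from one trajectory without resets. Levin and Peres [13] lowered the sufficient length for reversible chains to $\tilde{\mathcal O}(1/(\gamma\pi_*))$, with $\gamma$ the absolute gap; see also the joint paper [10]. Wolfer and Kontorovich [18, 19] obtained the analogous bound for the pseudo-spectral gap $\gamma_{\rm ps}$ of a nonreversible chain, at constant relative error. Hitting and cover times appear in the testing and learning of transition probabilities [2, 4]. Qiu et al. [16] analyze lagged co-occurrence matrices in terms of the mixing time, in a norm that is not weighted by the stationary law.

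**Research gaps.** These works leave three questions open.

i. The length $1/(\gamma\pi_*)$ is known to be necessary only in the worst case. How many transitions does a *given* chain require? On a cycle the bound is $d^3$, although the walk covers and mixes in $d^2$ steps.

ii. The best estimators skip about $1/\gamma$ transitions between the samples they use. Can slow modes be estimated as soon as the unskipped trajectory has covered the state space?

iii. For small relative error, the bound of [19] is cubic in $1/\gamma_{\rm ps}$. Is a linear dependence possible?

**Our contributions.** Our starting point is the actor-critic analysis of Dong, Wang and Cui [6]. They cut a continuing trajectory into frames, condition on the start state of each frame so that the noise forms martingale differences, and separate off a bias that telescopes. They also use the pathwise critic of Lazaric et al. [11], in which setting the value after the last observation to zero gives a quadratic inequality on every realization. They treat the mixing time as a given constant and do not consider estimating it.

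We apply these ideas to lagged correlations. The pathwise inequality bounds the matrix of a whole frame by its visit counts, whatever the lag. A frame of length $t_{\rm hit}$ therefore acts as one bounded sample, and nothing has to be skipped.

- *A pathwise estimator.* The gap is exactly the discount rate at which the second eigenvalue of the discounted correlation form equals $1/2$, also for nonreversible chains. The empirical eigenvalue is monotone in that rate on every path, so the estimator needs no tuning.
- *Bounds at the hitting and cover times.* For fixed accuracy, $\mathcal O(t_{\rm hit}\log(d/\delta))$ transitions suffice for every irreducible chain. For every reversible chain, $\mathcal O(t_{\rm cov}+t_{\rm hit}\log(1/\delta))$ suffice (Theorem 8). The pseudo-spectral gap needs $\tilde{\mathcal O}(t_{\rm hit}+1/\gamma_{\rm ps})$ transitions (Corollary 11).
- *A lower bound for each chain.* A self-stopping version of the estimator is optimal up to a factor $\log(d/\delta)$ on every chain. It is optimal up to a constant on every reversible chain with $t_{\rm hit}\ge4$ when $\delta\le\min\{1/d,1/6\}$ (Corollary 9 and Theorem 10).

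We are not aware of earlier guarantees for gap estimation at the hitting or cover time. Appendix A lists the notation and the published tools that we use.

## 2 Problem Description

Let $P$ be an unknown irreducible transition matrix on a known set $\mathcal S$ of $d\ge2$ states. Let $\pi$ be its stationary law, $\pi_*:=\min_x\pi_x$, and $L:=I-P$. Inner products and norms of functions are those of $L^2(\pi)$. We observe one trajectory $x_0,x_1,\ldots$ from an arbitrary state. Throughout, $\epsilon,\delta\in(0,1/2]$.

**Spectral gap.** Following Chatterjee [3], we define
$$\gamma:=\min\{\|Lh\|:\ \|h\|=1,\ \pi(h)=0\}.$$
For a reversible chain, this is the usual gap $1-\lambda_2(P)$. For a lazy reversible chain, it is also the absolute gap studied in [10]. We seek $\hat\gamma$ with $|\hat\gamma-\gamma|\le\epsilon\gamma$.

**Hitting and cover times.** Let $H_y$ be the first time at $y$, let $h_y(x):=\mathbb E_xH_y$, and let $t_{\rm hit}:=\max_{x,y}h_y(x)$. Let $t_{\rm cov}$ be the expected time to visit all states from the worst start. Then $t_{\rm hit}\le t_{\rm cov}\le(1+\log d)\,t_{\rm hit}$ [14, Chapter 11]. First-step analysis and the mean return time $1/\pi_y$ give
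$$Lh_y=1-\mathbf 1_y/\pi_y. \tag{1}$$

**Lemma 1.** *Every irreducible chain satisfies $1/\gamma\le t_{\rm hit}\le 2/(\gamma\pi_*)$.*

**Discounted correlations.** For a rate $\rho>0$, let $R_\rho(f):=\langle f,\rho(\rho+L)^{-1}f\rangle$. The next lemma shows that the second eigenvalue of this quadratic form crosses $1/2$ at $\rho=\gamma$.

**Lemma 2.** *Let $\rho_\pm:=(1\pm\epsilon)\gamma$.*

*(i) If $\pi(f)=0$, then $R_{\rho_-}(f)\le(\frac12-\frac\epsilon5)\|f\|^2$.*

*(ii) There is a two-dimensional space $U$ on which $R_{\rho_+}(f)\ge(\frac12+\frac\epsilon5)\|f\|^2$.*

Both lemmas are proved in Appendix B.

## 3 Pathwise Gap Estimation over a Single Trajectory

### 3.1 Pathwise Correlation Forms

We treat two time scales together.

- In discrete time, $X_s=x_s$, $P_r=P^r$, and $ds$ is counting measure.
- In continuous time, the learner holds each observed $x_i$ for an independent $\mathrm{Exp}(1)$ time. Then $P_r=e^{-rL}$, and $ds$ is Lebesgue measure.

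For a horizon $\tau$ and a probability law $\nu$ of lags, let $P_\nu:=\int P_r\,\nu(dr)$ and
$$K_\nu(f,g):=\langle f,P_\nu g\rangle,\qquad \hat K_\nu(f,g):=\frac1\tau\int\nu(dr)\int_{[0,\tau-r)}f(X_s)\,g(X_{s+r})\,ds .$$
As in [6, 11], values beyond the horizon are replaced by zero. Let $\hat\pi$ be the empirical law of $X$ on $[0,\tau)$.

In continuous time, let $\nu_\rho$ be the exponential law of rate $\rho$. Then $R_\rho(f)=K_{\nu_\rho}(f,f)$, and we set $\hat R_\rho(f):=\hat K_{\nu_\rho}(f,f)$.

**Lemma 3.** *The following hold for every realization.*

*(i) $|\hat K_\nu(f,g)|\le\|f\|_{\hat\pi}\|g\|_{\hat\pi}$ for every $\nu$.*

*(ii) $\hat R_\rho(f)$ is nonnegative, is nondecreasing in $\rho$, and tends to $\|f\|_{\hat\pi}^2$ as $\rho\to\infty$.*

The proof is in Appendix B.

### 3.2 The Estimator

Suppose that all states have been visited. Let $\hat\mu(\rho)$ be the second largest eigenvalue of $\hat R_\rho$ relative to $\|\cdot\|^2_{\hat\pi}$. By Lemma 3 and the Courant–Fischer theorem, $\hat\mu$ is nondecreasing and tends to one.

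> **Algorithm 1: Pathwise gap estimation from $x_0,\ldots,x_n$**
>
> 1. Attach independent $\mathrm{Exp}(1)$ holding times to the observations.
> 2. Set $t:=n/2$. Draw an independent horizon $\zeta$ from the exponential law of mean $t$, conditioned on $[t/2,t]$.
> 3. If the path ends before time $\zeta$, or misses a state on $[0,\zeta)$, return $0$.
> 4. With $\tau=\zeta$, return $\hat\gamma:=\inf\{\rho>0:\hat\mu(\rho)\ge1/2\}$.

For each $\rho$, a discounted running sum forms $\hat R_\rho$ in $\mathcal O(nd)$ operations. Step 4 is then a bisection over symmetric eigenvalue problems. The random horizon is needed only for the cover-time bound.

## 4 Finite-Time Analysis

Sections 4.1 and 4.2 bound the error of the correlation forms. Section 4.3 converts these bounds into guarantees for Algorithm 1, and Section 4.4 gives the converse. All upper bounds hold from every start state.

### 4.1 Bias and Noise of the Frames

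The *load* of a time interval $J$ at a state $y$ is
$$\ell_J(y):=\pi_y^{-1}\int_J\mathbf 1\{X_s=y\}\,ds .$$

**Lemma 4.** *Let $T\ge t_{\rm hit}$, and let $J=[s,s')$ have length $|J|\le T$. Then, for every $y$,*
$$\mathbb E\big[\ell_J(y)-|J|-h_y(X_{s'})+h_y(X_s)\,\big|\,\mathcal F_s\big]=0, \tag{2}$$
$$\mathbb E[\ell_J(y)\mid\mathcal F_s]\le2T,\qquad \mathbb E\big[e^{\ell_J(y)/(4T)}\mid\mathcal F_s\big]\le2. \tag{3}$$

Identity (2) is the classical martingale associated with the Poisson equation (1). It shows that the start-state bias telescopes over consecutive frames, so the frames need not mix. The bounds (3) do not involve $\pi_y$.

**Theorem 5 (Correlations at the hitting time).** *Let $P$ be irreducible, and let $\nu$ be supported on $[0,k]$, in either time scale.*

*(i) If $\tau\ge C(t_{\rm hit}+k)\,\epsilon^{-2}\log(2/\epsilon)\log(2d/\delta)$, then $\|\hat K_\nu-K_\nu\|\le\epsilon$ with probability at least $1-\delta$.*

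*(ii) Fix $f,g$ of norm one. If $\tau\ge C(t_{\rm hit}+k)\,\epsilon^{-2}\log(2/\delta)$, then $|\hat K_\nu(f,g)-K_\nu(f,g)|\le\epsilon$ with probability at least $1-\delta$.*

Lemma 4 and Theorem 5 are proved in Appendix C. At lag zero, part (i) gives $\|\hat\pi/\pi-1\|_\infty\le\epsilon$. The lag $k$ is *added* to $t_{\rm hit}$, whereas skipping multiplies it by $1/\pi_*$.

### 4.2 A One-Sided Bound at the Cover Time

The factor $\log d$ in Theorem 5 comes from matrix concentration and a union bound over states. For reversible chains, we replace both by a bound on the whole occupation field. This bound is a nonasymptotic version of the Donsker–Varadhan upper bound, with no prefactor that depends on the number of states. It rests on Dynkin's isomorphism [7]. Isomorphism theorems were used for cover times in [5] and for large deviations of local times in [1].

**Lemma 6.** *Let $Y$ be an irreducible continuous-time chain on a finite set $V$, reversible for a probability law $m$, with Dirichlet form $\mathcal Q$. Let $\zeta$ be an independent exponential time of mean $t$, and let*
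$$\Lambda(v):=m_v^{-1}\int_0^\zeta\mathbf 1\{Y_s=v\}\,ds .$$
*Let $\eta$ be the centered Gaussian vector with precision form $\mathcal Q+t^{-1}\|\cdot\|_m^2$. Put $w:=\mathbb E\operatorname{osc}\eta$ and $\sigma^2:=\max_{v,v'}\mathbb E(\eta_v-\eta_{v'})^2$. For $b\ge1$ and $8w+2\sigma\sqrt b\le a\le\sqrt t$, define*
$$\mathcal I:=\min\{\mathcal Q(\phi):\|\phi-\sqrt\Lambda\|_\infty\le a\}.$$
*Then, for every initial law and every $r\ge0$,*
$$\mathbb P(\mathcal I>r)\le C\,\frac{\sqrt t}{a}\,(b+r)\,e^{-b-r}.$$

**Theorem 7 (Correlations at the cover time).** *Let $P$ be reversible, let $\rho\ge1/(2t_{\rm hit})$, and let*
$$t\ge e^{C/\sqrt\epsilon}\big(t_{\rm cov}+t_{\rm hit}\log(2/\delta)\big).$$
*Draw the horizon as in Algorithm 1. With probability at least $1-\delta$,*
$$\|\hat\pi/\pi-1\|_\infty\le\epsilon\qquad\text{and}\qquad \hat R_\rho(f)\le R_\rho(f)+\epsilon\|f\|^2\quad\text{for all }f .$$

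The proofs are in Appendices D and E. The idea is to color time with an independent random sign that changes on the scale $1/\rho$. If the path had a spurious slow function, a large imbalance between the two colors would be too likely. The colored chain is again reversible, so Lemma 6 excludes this for all functions at once.

### 4.3 Guarantees for the Estimator

**Theorem 8 (Gap estimation).** *Algorithm 1 satisfies $|\hat\gamma-\gamma|\le\epsilon\gamma$ with probability at least $1-\delta$ in each of the following cases.*

*(i) $P$ is irreducible and $n\ge C\,t_{\rm hit}\,\epsilon^{-2}\log^2(2/\epsilon)\log(2d/\delta)$.*

*(ii) $P$ is irreducible and reversible, and $n\ge e^{C/\sqrt\epsilon}\big(t_{\rm cov}+t_{\rm hit}\log(2/\delta)\big)$.*

The hitting and cover times are unknown, but a pilot run measures them to within a constant factor.

**Corollary 9 (Self-stopping estimation).** *There are procedures that know only $\mathcal S$, $\epsilon$ and $\delta$, stop after an almost surely finite number $N$ of transitions, and have the following guarantees. With probability at least $1-\delta$, the output satisfies $|\hat\gamma-\gamma|\le\epsilon\gamma$ and*

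*(i) for the first procedure and every irreducible $P$,*
$$N\le C\,t_{\rm hit}\,\epsilon^{-2}\log^2(2/\epsilon)\log(2d/\delta);$$

*(ii) for the second procedure and every irreducible reversible $P$,*
$$N\le e^{C/\sqrt\epsilon}\,t_{\rm cov}\log(2/\delta).$$

Both results are proved in Appendix F.

### 4.4 A Lower Bound for Each Chain

Consider a possibly randomized procedure that stops after an almost surely finite number $N$ of transitions. Call it *$\delta$-correct* on a class of chains if, for every chain in the class and every start state, its output lies in $[\gamma/2,2\gamma]$ with probability at least $1-\delta$.

**Theorem 10 (Lower bound).** *Let $\delta\le1/6$. Let a procedure be $\delta$-correct on all irreducible chains on $\mathcal S$, or on all irreducible reversible ones. Let $P$ be any chain in that class, and suppose that an integer $n$ satisfies $\mathbb P_x(N\le n)\ge1-\delta$ under $P$ for all $x$. Then $n\ge t_{\rm hit}/2$. If $P$ is reversible and $t_{\rm hit}\ge4$, then also*
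$$n\ge\tfrac13\,t_{\rm hit}\log\tfrac1{3\delta}.$$

The proof is in Appendix G. The bound applies even to a procedure designed for the particular chain $P$.

**Remark 1 (Tightness).** Fix $\epsilon$. On every reversible chain with $t_{\rm hit}\ge4$, and for every $\delta\le\min\{1/d,1/6\}$, Corollary 9(i) and Theorem 10 identify the optimal number of transitions as $\Theta(t_{\rm hit}\log(1/\delta))$. At constant confidence, the optimum lies between constant multiples of $t_{\rm hit}$ and $t_{\rm cov}$. The upper end is optimal among procedures that visit every state. We do not prove a cover-time lower bound for all procedures, and we do not claim that the dependence on $\epsilon$ is optimal.

## 5 Instances

### 5.1 Pseudo-Spectral Gap

Let $P$ be irreducible and aperiodic, and let $s_k$ be the second singular value of $P^k$ on $L^2(\pi)$. Paulin's pseudo-spectral gap [15] is
$$\gamma_{\rm ps}:=\max_{k\ge1}(1-s_k^2)/k .$$
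It determines the mixing time up to a factor of order $\log(2/\pi_*)$.

In discrete time with horizon $n$, let $\hat s_k$ be the second singular value of the empirical lag-$k$ form relative to $\hat\pi$. If all states are visited, set
$$\hat\gamma_{\rm ps}:=\max_{1\le k<n}\frac{1-\hat s_k^2-\epsilon^2/8}{k},$$
and otherwise set $\hat\gamma_{\rm ps}:=0$.

**Corollary 11.** *If*
$$n\ge C\Big(t_{\rm hit}+\frac1{\gamma_{\rm ps}}\Big)\epsilon^{-4}\log\frac2\epsilon\,\log\frac{2d}{\gamma_{\rm ps}\delta},$$
*then $(1-\epsilon)\gamma_{\rm ps}\le\hat\gamma_{\rm ps}\le\gamma_{\rm ps}$ with probability at least $1-\delta$. Moreover, $t_{\rm hit}\le4/(\gamma_{\rm ps}\pi_*)$.*

The proof is in Appendix H. For every fixed $\epsilon$, the worst-case dependence on $1/\gamma_{\rm ps}$ is therefore linear up to a logarithm.

### 5.2 Comparison

Table 1 uses standard estimates for lazy simple random walks [14].

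**Table 1.** Orders of the number of transitions at fixed accuracy and confidence.

| Graph on $d$ vertices | Upper bound of [10], logarithms omitted | Corollary 9(ii) | Lower bound of Theorem 10 |
|---|---|---|---|
| Cycle | $d^3$ | $d^2$ | $d^2$ |
| Two equal cliques joined by an edge | $d^3$ | $d^2$ | $d^2$ |
| Two-dimensional torus | $d^2$ | $d\log^2d$ | $d\log d$ |
| Three-dimensional torus | $d^{5/3}$ | $d\log d$ | $d$ |
| Regular expander | $d$ | $d\log d$ | $d$ |

**Rate.** By Lemma 1, Theorem 8(i) recovers the worst-case length $1/(\gamma\pi_*)$ with the single factor $\log(2d/\delta)$. The gain is polynomial in the first four rows. In the first two, a constant number of relaxation times suffices to estimate the relaxation time.

## 6 Conclusions

Up to a logarithmic factor, the cost of estimating the spectral gap of each irreducible chain is its maximal hitting time. For reversible chains, a constant multiple of the cover time suffices at fixed accuracy and confidence, and the bounds match up to constants at high confidence. It remains open whether the cover time is always necessary at constant confidence, and whether the cover-time bound holds with a polynomial dependence on $1/\epsilon$.

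## Appendix A Notation and Tools

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\mathcal F_s$ for the history of $X$ up to time $s$, $\operatorname{osc}f:=\max f-\min f$, and $\|f\|_1:=\pi(|f|)$. A centered Gaussian vector with *precision form* $\mathcal A$ has density proportional to $e^{-\mathcal A/2}$.

For a measure $M$ on $\mathcal S^2$, let $M(f,g):=\sum_{x,y}M(x,y)f(x)g(y)$. We identify $M$ with the matrix $[M(x,y)/\sqrt{\pi_x\pi_y}]$. Its spectral norm is $\|M\|=\sup_{\|f\|=\|g\|=1}|M(f,g)|$.

If $M\ge0$, its *row load* is $a(x):=\pi_x^{-1}\sum_yM(x,y)$, and its *column load* $b$ is defined likewise. The Cauchy–Schwarz inequality gives $M(f,g)^2\le\langle a,f^2\rangle\langle b,g^2\rangle$. Hence
$$\|M\|^2\le\|a\|_\infty\|b\|_\infty,\qquad MM^\top\preceq\|b\|_\infty\operatorname{diag}(a),\qquad M^\top M\preceq\|a\|_\infty\operatorname{diag}(b). \tag{4}$$

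We use the following known results.

**(T1) Bernstein's inequality for martingales.** Let $Z_1,\ldots,Z_N$ be scalar martingale differences with $\mathbb E[e^{|Z_j|/B}\mid\text{past}]\le2$. Then $|\sum_jZ_j|\le CB(\sqrt{N\iota}+\iota)$ with probability at least $1-2e^{-\iota}$.

**(T2) Matrix Freedman inequality [17].** Let $Z_j$ be $d\times d$ martingale differences of norm at most $B$. Suppose that the sums of the conditional means of $Z_jZ_j^\top$ and of $Z_j^\top Z_j$ both have norm at most $v$. Then $\|\sum_jZ_j\|\le C(\sqrt{v\iota}+B\iota)$ with probability at least $1-2de^{-\iota}$.

**(T3) Gaussian inequalities [12].** If $\eta$ has precision form $\mathcal A$ and $\mathbb P(\eta\in A)\ge1/2$, then
$$\mathbb P\big(\eta\notin A+\{h:\mathcal A(h)\le2s\}\big)\le e^{-s}$$
(isoperimetry). The expected maximum of a centered Gaussian vector is monotone in the variances of its increments (Sudakov–Fernique).

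**(T4) Ding–Lee–Peres theorem [5].** Let $P$ be reversible. If $\xi$ is a centered Gaussian vector with $\mathbb E(\xi_x-\xi_y)^2=h_y(x)+h_x(y)$, then $\mathbb E\max_x\xi_x\le C\sqrt{t_{\rm cov}}$.

## Appendix B Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $\pi(h)=0$ and $f:=Lh$, so that $\pi(f)=0$. By (1), the function $\tilde h:=-\sum_y\pi_yf(y)h_y$ solves $L\tilde h=f$. Irreducibility gives $h=\tilde h-\pi(\tilde h)$. Hence $\|h\|\le\|\tilde h\|_\infty\le t_{\rm hit}\|f\|$, which is the first inequality.

Next, (1) gives $\|Lh_y\|\le\pi_*^{-1/2}$. Therefore
$$\|h_y-\pi(h_y)\|_\infty\le\pi_*^{-1/2}\|h_y-\pi(h_y)\|\le1/(\gamma\pi_*).$$
Since $h_y(y)=0$, the second inequality follows. ∎

*Proof of Lemma 2.* Write $f=(\rho+L)h$, so that $\pi(f)=\rho\,\pi(h)$. Expanding both terms gives
$$R_\rho(f)-\tfrac12\|f\|^2=\tfrac12\big(\rho^2\|h\|^2-\|Lh\|^2\big).$$
Let $q:=\|Lh\|/\|h\|$. Since $\|f\|\le(\rho+q)\|h\|$, the number $R_\rho(f)/\|f\|^2-\frac12$ has the sign of $\rho-q$ and has modulus at least $|\rho-q|/(2(\rho+q))$.

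In part (i) we have $q\ge\gamma$, so this modulus is at least $\epsilon/(4-2\epsilon)\ge\epsilon/5$.

For part (ii), let $h$ attain the minimum that defines $\gamma$. The modulus is then at least $\epsilon/(4+2\epsilon)\ge\epsilon/5$. Take $U:=\operatorname{span}\{1,f\}$. The operator $\rho(\rho+L)^{-1}$ fixes constants and preserves mean-zero functions, so $R_\rho(u+f)=u^2+R_\rho(f)$ for every constant $u$. The claim follows. ∎

*Proof of Lemma 3.* Both marginals of the nonnegative measure $\hat K_\nu$ are at most $\hat\pi$, so part (i) is the Cauchy–Schwarz inequality.

For part (ii), let $z(s):=f(X_s)\mathbf 1\{0\le s<\tau\}$, with unitary Fourier transform $\tilde z$. Then
$$\hat R_\rho(f)=\frac1\tau\iint\frac\rho2e^{-\rho|s-s'|}z(s)z(s')\,ds\,ds'=\frac1\tau\int\frac{\rho^2}{\rho^2+\omega^2}|\tilde z(\omega)|^2d\omega . \tag{5}$$
The multiplier is nonnegative and increases to one with $\rho$. ∎

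## Appendix C Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4.* In both time scales, $h(X_{s'})-h(X_s)+\int_JLh(X_u)\,du$ has conditional mean zero. Taking $h=h_y$ and using (1) gives (2). Since $0\le h_y\le T$, the first bound in (3) follows.

For an integer $p\ge1$,
$$\ell_J(y)^p\le p!\int_{s_1\le\cdots\le s_p,\ s_i\in J}\ \prod_{i=1}^p\frac{\mathbf 1\{X_{s_i}=y\}}{\pi_y}\,ds_1\cdots ds_p .$$
Integrate out $s_p,\ldots,s_1$ in turn, using the Markov property and the first bound in (3). This gives $\mathbb E[\ell_J(y)^p\mid\mathcal F_s]\le p!\,(2T)^p$. Summing the exponential series gives the second bound. ∎

By Jensen's inequality and the tower property, (3) also holds for any average of loads, taken over states and over intervals of length at most $T$ that start at or after $s$.

*Proof of Theorem 5(i).* Let $T:=\lceil t_{\rm hit}+k\rceil$ and $\iota:=\log(Cd/\delta)$. We assume $\tau\ge T\iota\epsilon^{-2}\log(2/\epsilon)$ and prove an error of $C\epsilon$. Rescaling $\epsilon$ then gives the claim. The exceptional events below have total probability $\mathcal O(de^{-\iota})$, which is at most $\delta$ when the constant in $\iota$ is large.

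Split $[0,\tau)$ into at most $2\tau/T$ frames $J_j:=[jT,(j+1)T)\cap[0,\tau)$. Write $\mathbb E_j:=\mathbb E[\,\cdot\mid\mathcal F_{jT}]$. Continue the chain beyond $\tau$, and set
$$M_j(f,g):=\int\nu(dr)\int_{J_j}f(X_s)g(X_{s+r})\,ds .$$
The row and column loads of $M_j$ are $a_j=\ell_{J_j}$ and $b_j=\int\ell_{J_j+r}\,\nu(dr)$. Both satisfy (3) under $\mathbb E_j$. Since $M_j$ is $\mathcal F_{(j+2)T}$-measurable, we treat even and odd $j$ separately whenever $M_j$ or $b_j$ is involved.

*Step 1: conditional means.* The Markov property gives $\mathbb E_jM_j(f,g)=\langle(\mathbb E_ja_j)f,P_\nu g\rangle$. Sum the martingale differences in (2) over the frames. The terms with $h_y$ telescope to a single difference of size at most $T$, so (T1) gives $|\sum_ja_j(y)-\tau|\le C\epsilon\tau$ for all $y$. Also by (T1), $|\sum_j(a_j(y)-\mathbb E_ja_j(y))|\le C\epsilon\tau$. Since $\|P_\nu\|\le1$,
$$\Big\|\sum_j\mathbb E_jM_j-\tau K_\nu\Big\|\le C\epsilon\tau .$$

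*Step 2: lightly loaded states.* As in the trimming of high degrees in sparse random graphs [8], we separate large loads. Let $B:=16T\log(2/\epsilon)$, and let $W_j$ be the restriction of $M_j$ to $\{a_j\le B\}\times\{b_j\le B\}$. By (3) and (4),
$$\|W_j\|\le B,\qquad \mathbb E_jW_jW_j^\top\preceq2BT\,I,\qquad \mathbb E_jW_j^\top W_j\preceq2BT\,I .$$
Centering does not increase these second moments. Hence (T2) gives
$$\Big\|\sum_j(W_j-\mathbb E_jW_j)\Big\|\le C\big(\sqrt{\tau B\iota}+B\iota\big)\le C\epsilon\tau .$$

*Step 3: heavily loaded states.* Fix $y$, let $c_j$ be $a_j(y)$ or $b_j(y)$, and let $c_j':=c_j\mathbf 1\{c_j>B\}$. By (3),
$$\mathbb E_je^{c_j'/(8T)}\le1+2e^{-B/(8T)}\le1+\epsilon^2 .$$
In particular, $\mathbb E_jc'_j\le8T\epsilon^2$. Chernoff's bound, applied to this inequality and to (3), gives
$$\sum_jc_j'\le C(\epsilon^2\tau+T\iota)\le C\epsilon^2\tau,\qquad \sum_jc_j\le C\tau .$$
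The sums of the conditional means obey the same two bounds.

Split $M_j-W_j$ into its part on heavy rows and its remaining part, which lies on heavy columns. After summing over $j$, each part has one load at most $C\epsilon^2\tau$ and the other at most $C\tau$. The same holds for the conditional means. By (4),
$$\Big\|\sum_j(M_j-W_j)\Big\|+\Big\|\sum_j\mathbb E_j(M_j-W_j)\Big\|\le C\epsilon\tau .$$

*Step 4: the end of the path.* The nonnegative measure $\sum_jM_j-\tau\hat K_\nu$ counts the pairs with $s<\tau\le s+r$. Its loads are at most $\ell_{[\tau-k,\tau)}$ and $\ell_{[\tau,\tau+k)}$. By (3), these are at most $CT\iota$ at every state. Its norm is therefore at most $C\epsilon\tau$.

Adding the four bounds proves part (i).

*Proof of Theorem 5(ii).* Now take $\iota:=\log(C/\delta)$ and $\tau\ge T\iota\epsilon^{-2}$. In Step 1, pair the loads with the fixed function $fP_\nu g$ before applying (T1). This is allowed because $\|fP_\nu g\|_1\le1$, and it needs no union bound over states.

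Next, $|M_j(f,g)|\le\frac12\langle a_j,f^2\rangle+\frac12\langle b_j,g^2\rangle$, which is an average of loads. Hence (T1) applies directly to $M_j(f,g)-\mathbb E_jM_j(f,g)$ and replaces Steps 2 and 3. The term of Step 4 is also bounded by a single average of loads. ∎

## Appendix D Proof of Lemma 6

It suffices to treat a fixed start $v$. Let $\mathcal L$ be the generator of $Y$.*Step 1: the isomorphism.* Take $\eta$ independent of $(Y,\zeta)$, and let $\bar\eta:=\sum_{v'}m_{v'}\eta_{v'}$. Since $\mathcal Q$ vanishes on constants, $\bar\eta\sim\mathcal N(0,t)$ is independent of $\eta-\bar\eta$. Dynkin's isomorphism [7] states that, for bounded measurable $F$,
$$\mathbb E\,F(\Lambda+\eta^2/2)=t^{-1}\,\mathbb E\big[\eta_v\,\bar\eta\,F(\eta^2/2)\big]. \tag{6}$$
To check the normalization, take $F(\lambda)=e^{-\langle u,\lambda\rangle_m}$ with $u\ge0$. The Feynman–Kac formula on the left and a Gaussian change of precision on the right both give
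$$t^{-1}\big[(t^{-1}+u-\mathcal L)^{-1}1\big](v)\cdot\mathbb EF(\eta^2/2).$$

Let $F(\lambda)$ be the indicator that no $\phi$ with $\mathcal Q(\phi)\le r$ satisfies $\|\phi-\sqrt\lambda\|_\infty\le a/2$.

*Step 2: the left side of (6).* If $\mathcal I>r$ and $\|\eta\|_\infty\le a/2$, then $F(\Lambda+\eta^2/2)=1$. Since $a/4\ge2w$ and $a\le\sqrt t$,
$$\mathbb P(\|\eta\|_\infty\le a/2)\ge\mathbb P(|\bar\eta|\le a/4)\,\mathbb P(\operatorname{osc}\eta\le a/4)\ge ca/\sqrt t .$$
Thus the left side of (6) is at least $(ca/\sqrt t)\,\mathbb P(\mathcal I>r)$.

*Step 3: the right side of (6).* Let $\mathcal A$ be the precision form of $\eta$. Apply (T3) to the set $\{\operatorname{osc}\le2w\}$. Except with probability $e^{-b-r}$, we have $\eta=\psi+h$ with $\operatorname{osc}\psi\le2w$ and $\mathcal A(h)\le2(b+r)$.

Write $h=h_1+h_2$, where $h_1$ and $h_2$ are multiples of $h$ with $\mathcal A(h_1)\le2b$ and $\mathcal A(h_2)\le2r$. By duality, $\operatorname{osc}h_1\le\sigma\sqrt{2b}$. Hence some constant $u_0$ satisfies
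$$\|\eta-u_0-h_2\|_\infty\le w+\sigma\sqrt{b/2}\le a/2 .$$
The function $\phi:=|u_0+h_2|/\sqrt2$ has $\mathcal Q(\phi)\le\mathcal Q(h_2)/2\le r$ and lies within $a/2$ of $|\eta|/\sqrt2$. Therefore $\mathbb EF(\eta^2/2)\le e^{-b-r}$.

Finally, $|\eta_v\bar\eta|\le(\eta_v^2+\bar\eta^2)/2$, and both variances are at most $t+\sigma^2\le2t$. A standard Gaussian $G$ satisfies $\mathbb E[G^2\mathbf 1_A]\le Cse^{-s}$ whenever $\mathbb P(A)\le e^{-s}$ and $s\ge1$. So the right side of (6) is at most $C(b+r)e^{-b-r}$. Combining this with Step 2 proves the lemma. ∎

## Appendix E Proof of Theorem 7

Let $\mathcal E(f):=\langle f,Lf\rangle$ and $\mathcal E_\rho(f):=\mathcal E(f)+\rho\|f\|^2$. Write $\ell:=\ell_{[0,\zeta)}=\zeta\hat\pi/\pi$. The parameter $\theta\in(0,1/8]$ is chosen in Step 6.

*Step 1: the colored chain.* Let $\chi_s\in\{\pm1\}$ be independent of $(X,\zeta)$, start uniformly, and flip at rate $\rho/2$. The chain $Y=(X,\chi)$ is reversible for $m:=\pi\otimes\mathrm{Unif}\{\pm1\}$. Writing $\phi(x,\pm)=\phi^{\rm e}(x)\pm\phi^{\rm o}(x)$, we have
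$$\mathcal Q(\phi)=\mathcal E(\phi^{\rm e})+\mathcal E_\rho(\phi^{\rm o}),\qquad \|\phi\|_m^2=\|\phi^{\rm e}\|^2+\|\phi^{\rm o}\|^2. \tag{7}$$

The parts $\eta^{\rm e}$ and $\eta^{\rm o}$ of the Gaussian vector in Lemma 6 therefore have precision forms at least $\mathcal E$. By the commute-time identity [14, Chapter 10], the variance of the increment of either part between $x$ and $y$ is at most
$$\sup_f\frac{(f(x)-f(y))^2}{\mathcal E(f)}=h_y(x)+h_x(y).$$
Moreover, $\pi(\eta^{\rm o})$ has variance at most $1/\rho\le2t_{\rm hit}$. Since $\operatorname{osc}\eta\le\operatorname{osc}\eta^{\rm e}+2\operatorname{osc}\eta^{\rm o}+2|\pi(\eta^{\rm o})|$, (T3) and (T4) give
$$w\le C\sqrt{t_{\rm cov}},\qquad\sigma^2\le Ct_{\rm hit}.$$

*Step 2: a good event.* Set $a:=\theta^3\sqrt t$ and $b:=C\log(1/(\theta\delta))$. Lemma 6 applies if
$$t\ge C\theta^{-6}(t_{\rm cov}+b\,t_{\rm hit}). \tag{8}$$
Conditioning on $\zeta\in[t/2,t]$ multiplies its bound by less than $5$. Define
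$$D:=\mathbb E\big[e^{\mathcal I/(1+\theta^2)}-1\,\big|\,X,\zeta\big].$$
Integrating the tail of $\mathcal I$ gives
$$\mathbb ED\le C\theta^{-3}e^{-b}\int_0^\infty(b+r)e^{-r\theta^2/2}\,dr\le C\theta^{-7}be^{-b}.$$
With a large enough constant in $b$, we obtain $\mathbb P(D>\theta^6)+\mathbb P(\mathcal I>0)\le\delta$.

If $\mathcal I=0$, then $\sqrt\Lambda$ lies within $a$ of a constant. The $m$-mean of $\Lambda$ is $\zeta$, so $\|\sqrt\Lambda-\sqrt\zeta\|_\infty\le2a$. With $\Lambda_\pm:=\Lambda(\cdot,\pm)$ we have $\ell=(\Lambda_++\Lambda_-)/2$. Thus, with probability at least $1-\delta$,
$$D\le\theta^6\qquad\text{and}\qquad\|\sqrt{\ell/\zeta}-1\|_\infty\le3\theta^3. \tag{9}$$

This event depends only on $(X,\zeta)$, and it implies $\|\hat\pi/\pi-1\|_\infty\le7\theta^3$. Fix a realization in it. For an arbitrary $f$ with $\|f\|_\infty\le1$, set
$$g_s:=\rho\theta f(X_s),\qquad Z_s:=\mathbb E_\chi\exp\int_0^s\chi_ug_u\,du .$$

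*Step 3: a lower bound on $Z_\zeta$.* Let $p_s:=Z_s^{-1}\mathbb E_\chi[\chi_s\exp\int_0^s\chi_ug_u\,du]\in[-1,1]$. The forward equations of $\chi$ give, for almost every $s$,
$$(\log Z_s)'=g_sp_s,\qquad p_s'=g_s(1-p_s^2)-\rho p_s,\qquad p_0=0 .$$
Hence $p_s=\int_0^se^{-\rho(s-u)}g_u(1-p_u^2)\,du$. Since $|g_u|\le\rho\theta$, we get first $|p_s|\le\theta$ and then
$$\Big|p_s-\int_0^se^{-\rho(s-u)}g_u\,du\Big|\le\theta^3 .$$
Integrating $g_sp_s$ and using $\hat\pi\le2\pi$ yields
$$\log Z_\zeta\ge\rho\theta^2\zeta\,\big(\hat R_\rho(f)-2\theta^2\|f\|_1\big). \tag{10}$$

*Step 4: an upper bound on $Z_\zeta$.* Let $\Upsilon(z):=2z\sqrt{1-z^2}$ for $|z|\le1/\sqrt2$, and $\Upsilon(z):=\operatorname{sign}z$ otherwise. This function is $2$-Lipschitz, is bounded by one, and vanishes at zero.

Fix any coloring, and set $\beta:=(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})/2$. Then $\beta^2\le\ell/2$ and
$$\tfrac12(\Lambda_+-\Lambda_-)=\ell\,\Upsilon(\beta/\sqrt\ell).$$
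Let $\phi$ attain $\mathcal I$, so that $\|\phi^{\rm o}-\beta\|_\infty\le a$. Put $v:=\Upsilon(\phi^{\rm o}/\sqrt\zeta)$. By (7), (9) and the Lipschitz property,
$$\mathcal E_\rho(v)\le4\mathcal I/\zeta,\qquad \big\|\tfrac12(\Lambda_+-\Lambda_-)-\zeta v\big\|_\infty\le C\theta^3\zeta .$$
Consequently,
$$\int_0^\zeta\chi_sg_s\,ds=\rho\theta\big\langle f,\tfrac12(\Lambda_+-\Lambda_-)\big\rangle\le\rho\theta\zeta\langle f,v\rangle+C\rho\theta^4\zeta\|f\|_1 .$$

The operator $\rho+L$ is self-adjoint and positive, so $\langle f,v\rangle^2\le\rho^{-1}R_\rho(f)\,\mathcal E_\rho(v)$. Thus
$$\rho\theta\zeta\langle f,v\rangle\le2\sqrt{\rho\theta^2\zeta R_\rho(f)\,\mathcal I}\le(1+\theta^2)\rho\theta^2\zeta R_\rho(f)+\frac{\mathcal I}{1+\theta^2}.$$
Exponentiate, average over $\chi$, and use $0\le R_\rho(f)\le\|f\|_1$ and (9). We obtain
$$\log Z_\zeta\le\rho\theta^2\zeta\,\big(R_\rho(f)+C\theta^2\|f\|_1\big)+\theta^6. \tag{11}$$

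*Step 5: bounded functions.* Comparing (10) and (11) gives
$$\hat R_\rho(f)\le R_\rho(f)+C\theta^2\|f\|_1+\theta^4/(\rho\zeta).$$
If $\|f\|_1\ge\theta^2/(\rho\zeta)$, the last term is at most $\theta^2\|f\|_1$. Otherwise, (5) gives directly $\hat R_\rho(f)\le\frac12\rho\zeta\,\hat\pi(|f|)^2\le2\theta^2\|f\|_1$. By homogeneity, every $f$ satisfies
$$\hat R_\rho(f)\le R_\rho(f)+C\theta^2\|f\|_\infty\|f\|_1. \tag{12}$$

*Step 6: all functions.* We localize in the magnitude of $f$, in the manner of the IMS localization formula for Schrödinger operators. For $W\ge1$, let $\kappa$ be the symmetric tent function on $[0,W]$ of height $\sqrt{3/W}$. Then
$$\int\kappa^2=1,\qquad\int(\kappa')^2=12/W^2,\qquad\|\kappa\|_\infty\int\kappa=3/2 .$$
For $u\in\mathbb R$, let $f_u:=f\,\kappa(\log|f|-u)$, with $f_u=0$ where $f=0$.

For every real $s$,
$$0\le1-\int\kappa(u)\kappa(u+s)\,du=\tfrac12\int\big(\kappa(u+s)-\kappa(u)\big)^2du\le6s^2/W^2 .$$
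Positive numbers satisfy $pq\log^2(p/q)\le(p-q)^2\le p^2+q^2$. Therefore
$$\Big|f(x)f(y)-\int f_u(x)f_u(y)\,du\Big|\le6W^{-2}\big(f(x)^2+f(y)^2\big).$$
The forms $\hat R_\rho$ and $R_\rho$ integrate $f(x)f(y)$ against nonnegative measures whose marginals are at most $2\pi$ and $\pi$, respectively. Hence
$$(\hat R_\rho-R_\rho)(f)\le\int(\hat R_\rho-R_\rho)(f_u)\,du+36W^{-2}\|f\|^2 .$$

If $f_u(x)\ne0$, then $\|f_u\|_\infty\le\|\kappa\|_\infty e^W|f(x)|$. It follows that $\int\|f_u\|_\infty\|f_u\|_1\,du\le\frac32e^W\|f\|^2$. Applying (12) to each $f_u$ gives
$$\hat R_\rho(f)\le R_\rho(f)+\big(C\theta^2e^W+36W^{-2}\big)\|f\|^2 .$$

Choose $W:=9/\sqrt\epsilon$ and $\theta^2:=c\epsilon e^{-W}$. The bracket and $7\theta^3$ are then at most $\epsilon$. Since $1/\theta\le e^{C/\sqrt\epsilon}$ and $t_{\rm hit}\le t_{\rm cov}$, the assumption on $t$ implies (8). ∎

## Appendix F Proofs of Theorem 8 and Corollary 9

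*Proof of Theorem 8.* The holding times sum to less than $n/2$ with probability at most $e^{-cn}\le\delta/10$. We may therefore analyze the infinite continuous-time path. Suppose that

(a) $\|\hat\pi/\pi-1\|_\infty\le\epsilon/10$;

(b) $\hat R_{\rho_-}(f)\le R_{\rho_-}(f)+\frac\epsilon{10}\|f\|^2$ for all $f$;

(c) $\hat R_{\rho_+}(f)\ge R_{\rho_+}(f)-\frac\epsilon{10}\|f\|^2$ for all $f\in U$.

By (a), all states are visited. Since $\frac\epsilon{10}+\frac\epsilon{20}<\frac\epsilon5$, Lemma 2 shows that $\hat R_{\rho_-}-\frac12\|\cdot\|^2_{\hat\pi}$ is negative definite on a hyperplane. It also shows that $\hat R_{\rho_+}-\frac12\|\cdot\|^2_{\hat\pi}$ is positive definite on $U$. The Courant–Fischer theorem gives $\hat\mu(\rho_-)<\frac12<\hat\mu(\rho_+)$, and monotonicity gives $\hat\gamma\in[\rho_-,\rho_+]$.

It remains to verify (a)–(c). By Lemma 1, $\rho_\pm\ge1/(2t_{\rm hit})$. For $\rho\in\{\rho_-,\rho_+\}$, let
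$$q:=\epsilon/60,\qquad k:=\rho^{-1}\log(1/q)\le2t_{\rm hit}\log(60/\epsilon).$$
Write $\nu_\rho=(1-q)\nu'+q\nu''$, where $\nu'$ is $\nu_\rho$ conditioned on $[0,k]$. Under (a), Lemma 3(i) gives $q\|\hat K_{\nu''}-K_{\nu''}\|\le3q=\epsilon/20$. So it suffices to control $\nu'$ to accuracy $\epsilon/20$.

In case (i), condition on $\zeta$, which is at least $n/4$. Apply Theorem 5(i) to lag zero and to the two laws $\nu'$.

In case (ii), Theorem 7 with accuracy $\epsilon/10$ gives (a) and (b). For (c), apply Theorem 5(ii) with accuracy $\epsilon/40$ to the four pairs formed from an orthonormal basis of $U$.

Giving each application the failure probability $\delta/10$ completes the proof. ∎

*Proof of Corollary 9.* By Markov's inequality and the Markov property, hitting times have exponential tails of scale $Ct_{\rm hit}$. Likewise, the time to visit all states has exponential tails of scale $Ct_{\rm cov}$.

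(i) For each $y\ne x_0$, the durations of successive round trips $x_0\to y\to x_0$ are i.i.d., with mean $u_y:=h_y(x_0)+h_{x_0}(y)\le2t_{\rm hit}$. The triangle inequality through $x_0$ gives $\max_yu_y\ge t_{\rm hit}/2$.

Let $\Sigma$ be the first time at which every $y$ has completed $r:=\lceil C\log(2d/\delta)\rceil$ round trips. By (T1) and a union bound, with probability at least $1-\delta/2$,
$$rt_{\rm hit}/4\le\Sigma\le3rt_{\rm hit}.$$
Run Algorithm 1 on the next $\lceil C\epsilon^{-2}\log^2(2/\epsilon)\Sigma\rceil$ transitions. The strong Markov property and Theorem 8(i) give the claim.

(ii) A *tour* starts at $x_0$, visits all states, and then returns to $x_0$. Its mean duration $u$ satisfies $t_{\rm hit}/2\le u\le2t_{\rm cov}$ and $t_{\rm cov}\le t_{\rm hit}+u\le3u$.

Let $\Sigma$ be the total duration of $r:=\lceil C\log(2/\delta)\rceil$ tours. By (T1), $rt_{\rm cov}/6\le\Sigma\le3rt_{\rm cov}$ with probability at least $1-\delta/2$. Run Algorithm 1 on the next $\lceil e^{C/\sqrt\epsilon}\Sigma\rceil$ transitions and apply Theorem 8(ii). ∎

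## Appendix G Proof of Theorem 10

*An alternative chain.* Fix $y$ and $0<\theta<\gamma/8$. Obtain $P'$ from $P$ by multiplying all transition probabilities between $y$ and the other states by $\theta$. Add the mass removed from each row to its diagonal entry. The chain $P'$ is irreducible, and it is reversible if $P$ is.

Let $\pi'$ be its stationary law. Let $Q$ be the stationary flow out of $y$, which equals the flow into $y$. Then
$$Q\le\theta\min\{\pi'_y,1-\pi'_y\}\le2\theta\operatorname{Var}_{\pi'}(\mathbf 1_y)$$
and
$$\|(I-P')\mathbf 1_y\|^2_{\pi'}=\pi_y'\big(1-P'(y,y)\big)^2+\sum_{x\ne y}\pi'_xP'(x,y)^2\le2\theta Q .$$
Hence the gap of $P'$ is at most $2\theta<\gamma/4$. Any output $\hat\gamma\ge\gamma/2$ is therefore an error under $P'$.

*Change of measure.* Every finite path that avoids $y$ is at least as likely under $P'$ as under $P$. So, under $P$, we have $\mathbb P_x(N<H_y,\ \hat\gamma\ge\gamma/2)\le\delta$. Correctness under $P$ then gives $\mathbb P_x(N<H_y)\le2\delta$. Thus
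$$\mathbb P_x(H_y>n)\le3\delta\qquad\text{for all }x,y. \tag{13}$$
Since $3\delta\le1/2$, restarting every $n$ steps gives $t_{\rm hit}\le2n$.

*Reversible chains.* Some $y$ satisfies $\mathbb E_\pi H_y\ge t_{\rm hit}/2$ [14, Lemma 10.2]. Let $1-\lambda$ be the spectral radius of $P$ restricted to $\mathcal S\setminus\{y\}$. This restriction is self-adjoint, so $\mathbb P_\pi(H_y>j)\le(1-\lambda)^j$. Summing over $j$ gives $\lambda\le2/t_{\rm hit}\le1/2$.

The largest row sum of a nonnegative matrix is at least its spectral radius. Therefore
$$\max_x\mathbb P_x(H_y>n)\ge(1-\lambda)^n\ge4^{-\lambda n}\ge e^{-3n/t_{\rm hit}}.$$
Comparison with (13) proves the second bound. ∎

## Appendix H Proof of Corollary 11

Let $\alpha:=\epsilon^2/64$. Apply Theorem 5(i) with accuracy $\alpha$ and failure probability $\delta\gamma_{\rm ps}/2$ to each lag $0\le k\le1/\gamma_{\rm ps}$. Weyl's inequality and $\|\hat\pi/\pi-1\|_\infty\le\alpha$ give
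$$\frac{s_k-\alpha}{1+\alpha}\le\hat s_k\le\frac{s_k+\alpha}{1-\alpha}.$$
Lemma 3(i) gives $\hat s_k\le1$. Hence $|\hat s_k^2-s_k^2|\le8\alpha=\epsilon^2/8$ for these lags, and each of their terms in $\hat\gamma_{\rm ps}$ is at most $\gamma_{\rm ps}$. Each larger lag contributes at most $1/k<\gamma_{\rm ps}$. This proves the upper bound.

Let $k_*$ attain the maximum that defines $\gamma_{\rm ps}$, so that $k_*\gamma_{\rm ps}\le1$. Let $k$ be the least positive multiple of $k_*$ with $k\gamma_{\rm ps}\ge\epsilon/2$.

- If $k=k_*$, then $1-s_k^2=k\gamma_{\rm ps}$.
- Otherwise $k\gamma_{\rm ps}<\epsilon$, and submultiplicativity gives $1-s_k^2\ge1-e^{-k\gamma_{\rm ps}}\ge(1-\epsilon/2)k\gamma_{\rm ps}$.

In both cases $k\le1/\gamma_{\rm ps}$, and
$$\hat\gamma_{\rm ps}\ge\frac{1-s_k^2-\epsilon^2/4}{k}\ge(1-\epsilon)\gamma_{\rm ps}.$$

Finally, $L^{-1}=\sum_{j\ge0}P^j$ on mean-zero functions. Hence $1/\gamma\le k_*/(1-s_{k_*})\le2/\gamma_{\rm ps}$, and Lemma 1 gives $t_{\rm hit}\le4/(\gamma_{\rm ps}\pi_*)$. ∎
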